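\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{asu}[thm]{Assumption}

\title{A Short Proof of Linear Convergence for an Orthant-Based Method\\ in Convex $\ell_1$-Regularized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the orthant-based adaptive method of Keskar, Nocedal, \"Oztoprak and W\"achter converges linearly on strongly convex problems. The proof treats the soft-thresholding step that safeguards the method as an ordinary gradient step on a smooth function lying below the objective. Polyak's two-line estimate for gradient descent then gives the original rate under the original assumptions. No proximal subproblem, comparison point or subdifferential calculus is needed. We compare the argument with earlier ones, and show by an example that the rate is attained.
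\end{abstract}

\section{Introduction}

Second-order methods for sparse optimization are often safeguarded by a first-order step, from which they inherit their convergence theory. One such method is the orthant-based adaptive method (OBA) of Keskar, Nocedal, \"Oztoprak and W\"achter \cite{oba}. It addresses the problem
\begin{equation}\label{prob}
  \min_{x\in\R^n}\ \phi(x)=f(x)+\mu\|x\|_1,
\end{equation}
with $f$ smooth and $\mu>0$. The main theorem of \cite{oba} states that OBA converges linearly if $f$ is $\lambda$-strongly convex and $\nabla f$ is $L$-Lipschitz. Its proof shows that each iteration multiplies the error in the objective by at most $1-\lambda/L$. In this paper we prove the same result more simply.

Two arguments for this factor are in common use. Both start from the fact that the iterative soft-thresholding (ISTA) step minimizes a piecewise quadratic model of $\phi$. The first evaluates the model at a carefully chosen point between the iterate and the solution. It goes back to Nesterov \cite{nes13}, appears with the factor $1-\lambda/L$ in \cite{rt} and \cite[Lemma~10]{trg}, and is the argument of \cite{oba}. The second, due to Karimi, Nutini and Schmidt \cite{kns}, passes through a proximal version of the Polyak--\L ojasiewicz inequality, which is derived from strong convexity by comparing models of different curvature.

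Our proof, instead, removes the non-smooth term at the outset. The part of the gradient step that soft-thresholding discards defines a vector $s$ such that $f(y)+s^Ty\le\phi(y)$ for all $y$. The ISTA step is the gradient step for this smooth function, and the acceptance threshold of OBA is exactly the value guaranteed for that gradient step. The classical estimate of Polyak \cite{polyak} therefore applies as it stands.

The ingredients are known. The vector $s$ is the subgradient produced by the proximal step, and is used for example in \cite{thg}. The threshold is the forward-backward envelope of \cite{psb}, where the step is interpreted as a variable-metric gradient step on the envelope itself. The closest calculation that we know of is the quadratic lower bound built from the gradient mapping; see \cite[Section~2.2]{nes04} and \cite[Lemmas~5 and~6]{ues}. Our contribution is the reduction to the smooth case and the shorter proof that results.

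The paper has five sections. Section~\ref{algo} recalls how OBA computes a trial point, and Section~\ref{glob} describes the safeguard and states the theorem. Section~\ref{comp} compares the proofs, and Section~\ref{final} concludes. The complete analysis is in Appendix~\ref{analysis}.

\section{The Algorithm}\label{algo}

Throughout, $\|\cdot\|$ is the Euclidean norm. At an iterate $x^k$, the method of \cite{oba} identifies an orthant face by the sign vector
\[
\zeta^k_i=\begin{cases}
\sgn(x^k_i) & \text{if } x^k_i\neq0,\\
-\sgn(\nabla_i f(x^k)) & \text{if } x^k_i=0 \text{ and } |\nabla_i f(x^k)|>\mu,\\
0 & \text{otherwise.}
\end{cases}
\]
The minimum norm subgradient $g^k$ has components $g^k_i=\nabla_i f(x^k)+\mu\zeta^k_i$ if $\zeta^k_i\ne0$, and $g^k_i=0$ otherwise. The projection $\mathcal P^k(y)$ keeps $y_i$ if $\sgn(y_i)=\zeta_i^k$ and replaces it by zero if not. Let $H^k$ be a symmetric positive definite matrix, either the Hessian of $f$ or an approximation of it, and put
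\[
q^k(y)=f(x^k)+\nabla f(x^k)^T(y-x^k)+\tfrac12(y-x^k)^TH^k(y-x^k)+\mu\|y\|_1 .
\]
The trial point $\hat x^k$ is computed in three stages.

\begin{enumerate}
\item \emph{Selection.} Choose a set $\mathcal U_F\subseteq\{i: x_i^k=0,\ \zeta_i^k\neq0\}$. An adaptive greedy rule is used in \cite{oba}; the analysis allows any rule.
\item \emph{Corrective cycle.} Minimize $d^Tg^k+\frac12d^TH^kd$ over vectors $d$ supported on $\{i:x_i^k\ne0\}\cup\mathcal U_F$. Delete from $\mathcal U_F$ every $i$ with $\sgn(d_i)\neq\zeta^k_i$, and repeat until nothing is deleted. Call the last vector $d^k$.
\item \emph{Projected line search.} Set $\hat x^k=\mathcal P^k(x^k+\alpha d^k)$ for the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ that gives $q^k(\hat x^k)\le q^k(x^k)$.
\end{enumerate}

The minimization in stage 2 may be inexact. We only need the result to be no worse than $d=0$:
\begin{equation}\label{inexact}
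(d^k)^Tg^k+\tfrac12(d^k)^TH^kd^k\le0 .
\end{equation}
This holds for the exact minimizer, and for every iterate of the conjugate gradient method started at zero.

\section{Globalization Strategy}\label{glob}

The safeguard uses the soft-thresholding operator $\mathcal S_t(u)_i=\sgn(u_i)\max\{|u_i|-t,0\}$. For $x\in\R^n$, the ISTA point and the acceptance threshold are
\begin{align}
z(x)&=\mathcal S_{\mu/L}\bigl(x-\tfrac1L\nabla f(x)\bigr),\label{ista}\\
\Gamma(x)&=f(x)+\nabla f(x)^T(z(x)-x)+\tfrac L2\|z(x)-x\|^2+\mu\|z(x)\|_1.\label{gamma}
\end{align}
OBA examines the points $z(x^k)+\bar\alpha\,(\hat x^k-z(x^k))$ for $\bar\alpha=1,\frac12,\frac14,\dots$, replacing $\bar\alpha$ by $0$ once a halving takes it below a fixed $\epsilon>0$. The next iterate is the first of these points to satisfy
\begin{equation}\label{accept}
\phi(x^{k+1})\le\Gamma(x^k).
\end{equation}

We can now state the theorem of \cite{oba}, with explicit bounds for both the objective values and the iterates. The proof is given in the appendix.

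\begin{thm*}
Let $f$ be continuously differentiable and $\lambda$-strongly convex, with $L$-Lipschitz gradient. Then \eqref{prob} has a unique solution $x^\star$, and for every starting point $x^0$ the iterates of OBA satisfy
\begin{equation}\label{rate}
\frac\lambda2\|x^k-x^\star\|^2\ \le\ \phi(x^k)-\phi(x^\star)\ \le\ \Bigl(1-\frac\lambda L\Bigr)^k\bigl(\phi(x^0)-\phi(x^\star)\bigr),\qquad k\ge0 .
\end{equation}
\end{thm*}

\section{Comparison with Earlier Analyses}\label{comp}

\subsection{Steps That Are No Longer Needed}

Fix $x$, and consider the non-smooth models
\[
m_c(y)=f(x)+\nabla f(x)^T(y-x)+\tfrac c2\|y-x\|^2+\mu\|y\|_1,\qquad c>0 .
\]
Both standard arguments begin with the fact that $\Gamma(x)=\min m_L$, and then continue as follows.
\begin{itemize}
\item The argument of \cite{oba,rt,trg} bounds $m_L(y)$ by $\phi(y)+\frac{L-\lambda}2\|y-x\|^2$, using the tangent form of strong convexity. It then selects $y=x+\frac\lambda L(x^\star-x)$ and applies strong convexity again, in its chord form, so that the quadratic terms cancel.
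\item The argument of \cite{kns} obtains $\min m_\lambda\le\phi(x^\star)$ from strong convexity. To pass from $m_\lambda$ to $m_L$, it needs a separate lemma stating that $c\,(\phi(x)-\min m_c)$ is nondecreasing in $c$.
\end{itemize}

Our proof uses neither the comparison point, nor the chord inequality, nor the monotonicity lemma. It does not use $\Gamma(x)=\min m_L$ either. The contraction comes from one identity, \eqref{upper}, and one application of strong convexity, \eqref{lower}.

To measure the saving, note that a direct verification of $\Gamma(x)=\min m_L$ from the thresholding formula consists of \eqref{sfacts}, \eqref{upper}, and the completion of a square in \eqref{lower} with $L$ in place of $\lambda$. Thus, apart from one substitution, our whole proof of the contraction has the length of the step that the other arguments take as their starting point.

\subsection{ISTA versus the Acceptance Test}

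Some results for ISTA have equally short proofs, notably the contraction of the distance to $x^\star$. They do not imply the theorem, because $x^{k+1}$ need not equal $z(x^k)$, and \eqref{accept} does not even require $\phi(x^{k+1})\le\phi(z(x^k))$. Similarly, the lower bound in \cite[Lemma~5]{ues} is stated in terms of $\phi(z(x))$. One could rederive it with $\Gamma(x)$, apply it at two points, and eliminate the gradient mapping. Working with the smooth minorant makes that calculation automatic.

The distinction affects the rate. ISTA contracts the objective error by $(1-\lambda/L)^2$ per iteration \cite{thg}, but \eqref{rate} cannot be improved for general matrices $H^k$. To see this, let $0<\lambda<L$ and $r=\sqrt{1-\lambda/L}$, and take
\[
f(x)=\tfrac\lambda2x_1^2-\mu x_1+\tfrac L2x_2^2,\qquad H^k=\frac{\lambda}{1-r}\,I .
\]
Then $x^\star=0$ and $\phi(x^\star)=0$. At $x^k=(a,0)$ with $a>0$, we have $g^k=(\lambda a,0)$, and an exact subspace step gives $\hat x^k=(ra,0)$. Moreover, $z(x^k)=(r^2a,0)$ and $\Gamma(x^k)=\frac\lambda2r^2a^2=\phi(\hat x^k)$, so the trial point is accepted. Starting from $x^0=(1,0)$ we obtain $x^k=(r^k,0)$, and both inequalities in \eqref{rate} are equalities for every $k$.

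\section{Final Remarks}\label{final}

We derived the linear convergence of OBA from the estimate for smooth gradient descent, applied to a minorant of the objective that changes from one iteration to the next. The rate depends on the algorithm only through \eqref{accept}, so it holds for any way of generating trial points. The reduction also applies when $\mu\|\cdot\|_1$ is replaced by a closed proper convex function $h$ and $z$ is the proximal gradient point. In that case $s=L(x-z)-\nabla f(x)$ is a subgradient of $h$ at $z$, and the minorant is $f(y)+h(z)+s^T(y-z)$.

\appendix
\section{Convergence Analysis}\label{analysis}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

The two hypotheses are those of \cite{oba}.

\begin{asu}\label{a1}
The function $f$ is continuously differentiable, and $f-\frac\lambda2\|\cdot\|^2$ is convex for some $\lambda>0$.
\end{asu}

\begin{asu}\label{a2}
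For all $x,y\in\R^n$, we have $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$.
\end{asu}

They are used only through the standard bounds
\begin{equation}\label{bounds}
\tfrac\lambda2\|y-x\|^2\ \le\ f(y)-f(x)-\nabla f(x)^T(y-x)\ \le\ \tfrac L2\|y-x\|^2 .
\end{equation}
The left bound is the tangent inequality for $f-\frac\lambda2\|\cdot\|^2$, and the right one follows by integrating $\nabla f$ from $x$ to $y$. Together they give $\lambda\le L$. The left bound shows that the continuous function $\phi$ is coercive, so it has a minimizer $x^\star$; we write $\phi^\star=\phi(x^\star)$. The right bound, with $y=z(x)$, gives
\begin{equation}\label{major}
\phi(z(x))\le\Gamma(x)\qquad\text{for all }x .
\end{equation}

We first check that the iterates exist. This is a separate result in \cite{oba} as well, and it plays no part in the rate.

\begin{thm}
Under Assumptions \ref{a1} and \ref{a2}, every iteration of OBA ends after finitely many steps.
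\end{thm}

\begin{proof}
We omit the index $k$. Each pass of the corrective cycle except the last shrinks $\mathcal U_F$, so the cycle is finite. When it ends, every $i$ with $d_i\ne0$ has either $\sgn(x_i)=\zeta_i\neq0$, or $x_i=0$ and $\sgn(d_i)=\zeta_i$. For these $i$ we therefore have $g_i=\nabla_if(x)+\mu\zeta_i$, and $\sgn(x_i+\alpha d_i)=\zeta_i$ for all sufficiently small $\alpha\in(0,1]$. For such $\alpha$, it follows that $\mathcal P(x+\alpha d)=x+\alpha d$ and $\|x+\alpha d\|_1=\|x\|_1+\alpha\zeta^Td$. By \eqref{inexact},
\[
q(x+\alpha d)-q(x)=\alpha\, d^Tg+\tfrac{\alpha^2}2d^THd\le\alpha\bigl(d^Tg+\tfrac12d^THd\bigr)\le0 ,
\]
so the line search stops. The safeguard stops at the latest when $\bar\alpha=0$, by \eqref{major}.
\end{proof}

We now prove the main result.

\begin{thm}
Under Assumptions \ref{a1} and \ref{a2}, the minimizer $x^\star$ is unique, and every sequence satisfying \eqref{accept} satisfies \eqref{rate}. In particular, the iterates of OBA converge to $x^\star$ at a linear rate.
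\end{thm}

\begin{proof}
Fix $x\in\R^n$, and put
\[
u=x-\tfrac1L\nabla f(x),\qquad z=z(x)=\mathcal S_{\mu/L}(u),\qquad s=L(u-z).
\]
If $|u_i|\le\mu/L$, then $z_i=0$ and $s_i=Lu_i$; otherwise $s_i=\mu\sgn(z_i)$. Hence
\begin{equation}\label{sfacts}
\|s\|_\infty\le\mu\qquad\text{and}\qquad s^Tz=\mu\|z\|_1 .
\end{equation}
By the first relation, the smooth function $f_s(y)=f(y)+s^Ty$ satisfies $f_s\le\phi$. Its gradient at $x$ is $v=\nabla f(x)+s=L(x-z)$. Substituting the second relation in \eqref{gamma} gives
\begin{equation}\label{upper}
\Gamma(x)=f_s(x)+v^T(z-x)+\frac L2\|z-x\|^2=f_s(x)-\frac{\|v\|^2}{2L}.
\end{equation}
Adding a linear function to $f$ does not affect \eqref{bounds}. So for every $y$, by completing the square,
\begin{equation}\label{lower}
\phi(y)\ \ge\ f_s(y)\ \ge\ f_s(x)+v^T(y-x)+\frac\lambda2\|y-x\|^2\ \ge\ f_s(x)-\frac{\|v\|^2}{2\lambda}.
\end{equation}
With $y=x^\star$ this says that $\|v\|^2\ge2\lambda(f_s(x)-\phi^\star)$, and \eqref{upper} yields
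\[
\Gamma(x)-\phi^\star\ \le\ \Bigl(1-\frac\lambda L\Bigr)\bigl(f_s(x)-\phi^\star\bigr)\ \le\ \Bigl(1-\frac\lambda L\Bigr)\bigl(\phi(x)-\phi^\star\bigr).
\]
Taking $x=x^k$ and using \eqref{accept}, we obtain the right inequality in \eqref{rate} by induction.

For the left inequality, take $x=x^\star$ in the same formulas. By \eqref{major} and \eqref{upper},
\[
\phi^\star\le\Gamma(x^\star)=f_s(x^\star)-\frac{\|v\|^2}{2L}\le\phi^\star-\frac{\|v\|^2}{2L}.
\]
Thus $v=0$ and $f_s(x^\star)=\phi^\star$, and \eqref{lower} gives $\phi(y)\ge\phi^\star+\frac\lambda2\|y-x^\star\|^2$ for all $y$. This proves the left inequality in \eqref{rate} and the uniqueness of $x^\star$.
\end{proof}

\end{document}
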